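# Asymmetric Set-Disjointness in a Crowded Universe

Claude

*Autonomous unpublished manuscript*

## Abstract

In unique set-disjointness, $k$ players hold subsets of $[n]$ of sizes $s_1,\dots,s_k$. Lovett and Zhang proved that if player $i$ sends $c_i$ bits and $\sum s_i\le n/2$, then $\sum c_i/s_i=\Omega(1)$. They conjectured that the restriction on the sizes is unnecessary. The conjecture is false, and we determine what replaces it.

For all $k$ and all sizes with $\sum s_i\le n$, we characterize the feasible positive budgets $(c_1,\dots,c_k)$ up to a $\mathrm{polylog}(n)$ factor. For equal sizes that leave $m$ elements uncovered, where $k^2\le m\le n/2$, we determine the total communication up to a constant: it is $\Theta\big(\frac mk\log\min(k,n/m)\big)$. The logarithm carries over to streaming. For constant $p>2$, approximating the $p$-th frequency moment within a factor of two, in $\ell$ passes over a turnstile stream of dimension $N$, needs $\Omega(N^{1-2/p}\log(N)/\ell)$ bits.

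The main tool is an interpolation lemma, which plants the common element one player at a time and needs independence only across one cut of the players at a time.

## 1 Introduction

Let $k\ge2$ and $s_1,\dots,s_k\ge1$. In *fixed-size unique set-disjointness*, player $i$ holds $X_i\subset[n]$ with $|X_i|=s_i$. The players must decide between two cases:

- **Disjoint:** no element lies in two of the sets.
- **Intersecting:** one element lies in all the sets, and no other element lies in two.

We consider public-coin blackboard protocols with error $1/3$. A protocol is $[c_1,\dots,c_k]$-bounded if player $i$ never writes more than $c_i$ bits. Elements held by nobody are *holes*. A disjoint input has
$$m=n-\sum_i s_i\ge0$$
holes. Lovett and Zhang [LZ23] proved that $\sum c_i/s_i=\Omega(1)$ when $m\ge n/2$, and used this to obtain lower bounds for stochastic streams. They closed with two conjectures. The first, on the needle problem, was proved in [BGL+24]. This paper concerns the second.

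**Conjecture 1.1** ([LZ23, Section 5])**.** *The bound $\sum c_i/s_i=\Omega(1)$ holds without the assumption $m\ge n/2$.*

**Protocols with few holes.** A parity check refutes the conjecture. Let $m=0$, and let each player announce $|X_i\cap R| \bmod 2$ for a public random set $R$. On disjoint inputs these bits sum to $|R|\bmod 2$. Intersecting inputs have a hole, so the check fails with probability $1/2$. Hence two bits per player suffice.

More generally, the players can add up linear sketches of their sets. Players with small budgets may stay out, and their elements then act as holes. One of them, however, can act as a *referee*, who adds their own sketch privately and announces the answer. For a threshold $\tau\ge1$, this suggests defining
$$k_\tau=|\{i:c_i\ge\tau\}|,\qquad m_\tau=m+\sum_{i:\,c_i<\tau}s_i-\max_{i:\,c_i<\tau}s_i,$$
where an empty maximum is $0$. Set
$$\Psi=\sum_{i}\frac{c_i}{s_i}+\max_{\tau\ge1}\frac{\tau k_\tau^2}{m_\tau+1}.$$

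**Theorem 1.2** (Main theorem)**.** *Let $m\ge 0$ and let $c_1,\dots,c_k\ge1$ be integers.*

1. *If a $[c_1,\dots,c_k]$-bounded protocol solves the problem, then $\Psi\ge1/\mathrm{polylog}(n)$.*
2. *If $\Psi\ge1$, then some protocol solves it with player $i$ sending $O(c_i\log^2n)$ bits.*

The hidden constants are absolute. Scaling all the budgets scales $\Psi$ by the same factor, so the theorem determines the feasible budgets up to a polylogarithmic factor.

For example, take a constant number $k\ge3$ of equal-size sets and $m=\sqrt n$. If one player is limited to one bit, then $\tilde\Theta(\sqrt n)$ bits are necessary and sufficient. If two players are limited to one bit each, the cost jumps to $\tilde\Theta(n)$.

For equal sizes we also find the logarithmic factor.

**Theorem 1.3** (Equal sizes)**.** *If $s_1=\dots=s_k$ and $k^2\le m\le n/2$, then the optimal total communication is*
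$$\Theta\Big(\frac mk\,\log\min\Big(k,\frac nm\Big)\Big).$$

In particular, for two equal-size sets Conjecture 1.1 fails whenever $4\le m=o(n)$.

### 1.1 Application: frequency moments in turnstile streams

A turnstile stream updates a vector $z\in\mathbb Z^N$, whose entries may become negative. Its $p$-th frequency moment is $F_p=\sum|z_b|^p$.

**Corollary 1.4.** *Fix $p>2$. An $\ell$-pass turnstile algorithm that approximates $F_p$ within a factor of $2$ with probability $3/4$ uses $\Omega(N^{1-2/p}\log(N)/\ell)$ bits. This holds for streams of $O(N^{1+1/p})$ updates of $\pm1$.*

Ordinary disjointness gives $\Omega(N^{1-2/p}/\ell)$ [Gro09, Jay09]. The additional logarithm was known for one pass [LW13], and we know of no earlier multi-pass bound for this problem that has it. For comparison, $O(N^{1-2/p})$ bits and one pass suffice for insertion-only streams when $p>3$ [BKSV14].

### 1.2 Proof approach

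The usual lower bound assigns each hole to a player, so that the inputs become conditionally independent. In our setting this amounts to padding the theorem of [LZ23]. It gives $\Omega(m/k)$ in Theorem 1.3, and only $\Omega(\sqrt n)$ in the example with two one-bit players.

We instead put half of the holes on the left, put half on the right, and move the players from right to left. A player receives a special element $j$ on crossing. Given the union of the left side, the two sides are independent. We show that this suffices to bound the protocol's advantage by a sum of *drifts*. A drift measures the effect of giving $j$ to one random member of a set of players, so it involves only disjoint inputs.

Each drift can then be bounded with its own conditioning. For Theorem 1.3, we give $t$ private holes to each of about $m/t$ players. Every dyadic value of $t$ between $m/k$ and $\min(m,n/k)$ costs $\Omega(m/k)$ bits, and these costs add up. For Theorem 1.2, the elements of quiet players serve as holes for louder players. Both sides of the cut need such a supply, which explains why the largest quiet set is missing from $m_\tau$.

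### 1.3 Related works

The closest results are [LZ23] and the $\Omega(n/k)$ bound of [Gro09, Jay09], which build on [BJKS04]. Pătraşcu [Pat11] studied two-party disjointness with unequal budgets. Sketching the difference from the all-ones vector is familiar from finding duplicates in streams [JST11]. Multi-pass logarithmic factors for counting and heavy hitters were proved in [BGL+24].

We borrow several ideas. The product formula in Section 2 is the cut-and-paste property of [BJKS04]. Lemma 3.1 is a discrete analogue of de Bruijn's identity, and Lemma 3.2 is in the spirit of [Gro09]. Adding modular encodings goes back to [KM79]. Claim 4.4 is a standard inequality from secret-key agreement [Mau93]. Combining it with randomly revealed coordinates is inspired by [BRWY13] and by pinning arguments [Mon08].

**Paper organization.** Section 2 proves the interpolation lemma. Section 3 proves Theorem 1.3 and Corollary 1.4, and Section 4 proves Theorem 1.2. Section 5 lists open problems.

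## 2 Planting one player at a time

**Notations.** Information is measured in nats, $\|\cdot\|$ is the $\ell_1$ norm of a signed measure, and $\tilde O$ hides $\mathrm{polylog}(n)$ factors. The triangular discrimination is $\Delta(P,Q)=\sum(P-Q)^2/(P+Q)$. It obeys data processing, and
$$\tfrac12\|P-Q\|^2\le\Delta(P,Q)\le2\,\mathrm{KL}(P\|Q).$$

**Protocols.** In the lower bounds we arrange that protocols use only private coins, and that every bit takes both values with positive probability. The transcript $\Pi$ then equals $\pi$ with probability $\prod_if_i(\pi,X_i)$, where $f_i>0$.

**Definition 2.1** (Planting scheme)**.** A planting scheme is a random partition of a finite set into $\{j\},H_{\mathsf L},U_1,\dots,U_k,H_{\mathsf R}$ with the following property. For each $B\subset[k]$, the tuples $(U_i)_{i\in B}$ and $(U_i)_{i\notin B}$ are independent given
$$Z_B=\Big(j,\ H_{\mathsf L}\cup\bigcup_{i\in B}U_i\Big).$$
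An *unplanted* player $i$ has input $U_i$. A *planted* player forms an input from $(U_i,j)$ by a specified rule, possibly using private coins.

Let $P_S$ be the law of $\Pi$ when exactly the players in $S$ are planted. Let $P_S^B$ be the corresponding law of $(\Pi,Z_B)$. The *drift* of a nonempty set $A\subset[k]$ is
$$\mathrm{dr}_B(A)=\Big\|\frac1{|A|}\sum_{i\in A}\big(P^B_{\{i\}}-P^B_\emptyset\big)\Big\|.$$

**Lemma 2.2** (Interpolation)**.** *Let $C_1,C_2,\dots$ partition $[k]$, and let $B_r=C_1\cup\dots\cup C_r$, with $B_0=\emptyset$. Then*
$$\frac18\|P_{[k]}-P_\emptyset\|^2\le\sum_r\sum_{a=1}^{|C_r|}\ \mathop{\mathbb E}_{A\subset C_r,\,|A|=a}\Big[\mathrm{dr}_{B_{r-1}\cup A}(A)+\mathrm{dr}_{B_r\setminus A}(A)\Big].$$

*Proof.* Let
$$\varphi(P,Q)=\sum \frac{P^2}{P+Q}=\frac12+\frac14\Delta(P,Q),\qquad \Phi(B)=\varphi(P^B_\emptyset,P^B_B).$$
The left side of the lemma is at most $\Phi([k])-\Phi(\emptyset)$. We bound one step, from $B$ to $B'=B\cup\{i\}$.

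By conditional independence, $P^B_S(\pi,z)$ is a product of two factors. One depends on $S$ only through $S\cap B$, and the other only through $S\setminus B$. Hence $P^B_{B'}/P^B_{\{i\}}=P^B_B/P^B_\emptyset$. With $u_B=P^B_\emptyset/(P^B_\emptyset+P^B_B)\in[0,1]$, this gives
$$\varphi(P^B_{\{i\}},P^B_{B'})=\langle P^B_{\{i\}},u_B\rangle=\Phi(B)+\langle P^B_{\{i\}}-P^B_\emptyset,u_B\rangle .$$

Likewise, the law of $U_i$ given $(\Pi,Z_B)$ depends only on $S\setminus B$. It is therefore the same for $S=\{i\}$ and $S=B'$. Since $(Z_B,U_i)$ determines $Z_{B'}$, data processing gives
$$\varphi(P^{B'}_{\{i\}},P^{B'}_{B'})\le\varphi(P^B_{\{i\}},P^B_{B'}).$$

Finally, $x\mapsto x^2/(x+y)$ is convex, with derivative in $[0,1]$. Taking its tangent at $P^{B'}_\emptyset$ gives
$$\varphi(P^{B'}_{\{i\}},P^{B'}_{B'})\ge\Phi(B')+\langle P^{B'}_{\{i\}}-P^{B'}_\emptyset,v_{B'}\rangle,$$
where $v_{B'}\in[0,1]$ depends on $B'$ but not on $i$. Together,
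$$\Phi(B')-\Phi(B)\le\langle P^B_{\{i\}}-P^B_\emptyset,u_B\rangle-\langle P^{B'}_{\{i\}}-P^{B'}_\emptyset,v_{B'}\rangle .$$

Now add the players of $C_1$ in random order, then those of $C_2$, and so on. Given $B$, the next player is uniform in $C_r\setminus B$. So the first term averages to at most $\mathrm{dr}_B(C_r\setminus B)$. Given $B'$, the last player added is uniform in $C_r\cap B'$. So the second term averages to at most $\mathrm{dr}_{B'}(C_r\cap B')$. Summing over the steps proves the lemma. ∎

## 3 Tight bounds for equal set sizes

Throughout this section, $s_i=s$ for all $i$ and $k^2\le m\le n/2$.

### 3.1 Two information inequalities

Run a protocol on a uniform disjoint input, and fix a player $i$. Order the holes randomly as $h_1,\dots,h_m$, and set $Y_t=X_i\cup\{h_1,\dots,h_t\}$. Let $\delta_i(t)$ be the triangular discrimination between two laws of $(\Pi,Y_t,j)$. In the first, $j$ is uniform in $X_i$. In the second, $j=h_t$.

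**Lemma 3.1.** *If player $i$ sends $\bar c_i$ bits on average, then $\sum_{t=1}^{\min(s,m)}\delta_i(t)\le16\bar c_i$.*

*Proof.* Let $g(\pi,Y)$ be the average of $f_i(\pi,X)$ over the $s$-subsets $X$ of $Y$. Given $Y_t$, the pair $(X_i,h_t)$ is independent of the other inputs. So given $(\Pi,Y_t)$, the law $\beta$ of $h_t$ has density $g(\Pi,Y_t\setminus\{h\})/g(\Pi,Y_t)$ with respect to the uniform law $\nu$ on $Y_t$. Hence
$$\kappa_t:=\mathbb E\,\mathrm{KL}(\beta\|\nu)=\mathbb E\ln\frac{g(\Pi,Y_{t-1})}{g(\Pi,Y_t)}.$$
The sum telescopes:
$$\sum_{t=1}^m\kappa_t=\mathbb E\ln\frac{f_i(\Pi,X_i)}{g(\Pi,Y_m)}=I(X_i;\Pi\mid X_{-i})\le\bar c_i .$$
The last step is the chain rule, in which only the bits of player $i$ contribute.

Let $\alpha$ be the law of a uniform element of $X_i$ given $(\Pi,Y_t)$. Then $\nu=(s\alpha+t\beta)/(s+t)$. For $t\le s$ we have $|\beta-\nu|\ge|\beta-\alpha|/2$ and $\beta+\nu\le2(\alpha+\beta)$. Thus
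$$\delta_i(t)=\mathbb E\Delta(\alpha,\beta)\le8\,\mathbb E\Delta(\beta,\nu)\le16\kappa_t.\qquad∎$$

**Lemma 3.2.** *Let $L_1,\dots,L_q\ge0$ satisfy $\mathbb E\prod_{i\in S}L_i=1$ for all $S\subset[q]$. Put $x=\sum_i\mathbb E\frac{(L_i-1)^2}{L_i+1}$. Then $\mathbb E|\sum_i(L_i-1)|\le2x+2\sqrt x$.*

*Proof.* Let $z_i=(L_i-1)/2$ and $R=\prod(1+z_i)$, so that $\mathbb ER=1$. Write $\ln R=\sum z_i-\sum e_i$, where
$$0\le e_i=z_i-\ln(1+z_i)\le z_i^2/(1+z_i).$$
Then $K:=-\mathbb E\ln R=\mathbb E\sum e_i\le x/2$. By Pinsker's inequality,
$$\mathbb E|\ln R|=K+2\,\mathbb E(\ln R)_+\le K+\mathbb E|R-1|\le K+\sqrt{2K}.$$
So $\mathbb E|\sum z_i|\le2K+\sqrt{2K}\le x+\sqrt x$. ∎

### 3.2 The lower bound

Take a uniform partition of $[n]$ as in Definition 2.1, with $|U_i|=s$ and with the $m-1$ remaining elements split as evenly as possible between $H_{\mathsf L}$ and $H_{\mathsf R}$. A planted player replaces a random element of $U_i$ by $j$. Planting nobody, or one player, yields a uniform disjoint input. Planting everybody yields an intersecting input.

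Consider a protocol of total cost $C$. Fix its public coins so that $\|P_{[k]}-P_\emptyset\|\ge2/3$. Then flip each bit with a probability so small that this distance stays above $1/2$. Let $\delta(t)=\frac1k\sum_i\delta_i(t)$.

**Claim 3.3.** *For $1\le t\le m/2$, we have $\delta(t)=\Omega(\min(k,m/t)/k^2)$.*

*Proof.* Let $q=\min(k,\lfloor m/(2t)\rfloor)$. First take $A\subset B$ with $|A|\le q$. Choose random disjoint sets $T_i\subset H_{\mathsf L}$ of size $t-1$, for $i\in A$. They fit because $q(t-1)\le m/2-1$.

Reveal the whole partition, except for how each $W_i=U_i\cup T_i$ splits into $U_i$ and $T_i$. The revealed data determine $Z_B$, and make the $U_i$ independent. So for $S\subset A$, planting $S$ multiplies the joint law of the transcript and the revealed data by $\prod_{i\in S}L_i$. Here
$$L_i=\frac{\mathbb E[f_i(\Pi,X\cup\{j\})]}{\mathbb E[f_i(\Pi,X')]},$$
where the expectations are over uniform $X,X'\subset W_i$ of sizes $s-1$ and $s$. In particular, these products have mean $1$ when nobody is planted.

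The ratio $L_i$ is a function of $(\Pi,W_i\cup\{j\},j)$. The laws of this triple for $S=\{i\}$ and $S=\emptyset$ are the two laws defining $\delta_i(t)$. Lemma 3.2 therefore gives
$$|A|\,\mathrm{dr}_B(A)\le2x+2\sqrt x,\qquad x=\sum_{i\in A}\delta_i(t).$$
The same holds when $A\cap B=\emptyset$, using $H_{\mathsf R}$.

By convexity, the drift of a larger set is at most the average drift of its $q$-subsets. Lemma 2.2 with $C_1=[k]$, followed by Jensen's inequality, now gives
$$\frac1{32}\le4\sum_{a=1}^k\Big(\delta(t)+\sqrt{\frac{\delta(t)}{\min(a,q)}}\Big)\le4k\,\delta(t)+12k\sqrt{\frac{\delta(t)}q}.$$
Hence $\delta(t)=\Omega(q/k^2)$. ∎

Let $t^*=\min(s,\lfloor m/2\rfloor)$. Since $sk\ge n/2$, we have $kt^*/m\ge\frac13\min(k,n/m)$. Also,
$$\sum_{t=1}^{t^*}\min\Big(k,\frac mt\Big)\ge\sum_{t=1}^{t^*}\frac m{t+m/k}\ge m\ln\Big(1+\frac{kt^*}{2m}\Big).$$
Lemma 3.1 gives $16C\ge k\sum_{t\le t^*}\delta(t)$. Together with Claim 3.3, this proves the lower bound in Theorem 1.3.

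### 3.3 A matching protocol

Publicly assign each element a random infinite binary string. A *bucket* of depth $r$ consists of the elements with a given $r$-bit prefix. Let $r_0$ be the least integer with $m2^{-r_0}\le k^2/400$. Then $2^{r_0}=O(m/k^2)$. At depth $r=r_0+d$, put
$$\mu=m2^{-r},\qquad\rho=\sqrt{\mu/k},\qquad M=\lceil2^{d+2}k/\rho\rceil .$$

To test a bucket $V$, each player independently rounds $|X_i\cap V|$ up or down to a multiple $\hat z_i$ of $\rho$, without bias. Let
$$G=|V|-\sum_i\hat z_i-\mu .$$
The bucket *passes* if $G+k-1$ is within $k/4$ of an integer multiple of $\rho M$.

The players can run the test in two ways.

- They send $\hat z_i/\rho\bmod M$, using $O(\log k+d)$ bits each.
- They send the integer $\hat z_i/\rho-\lfloor s2^{-r}/\rho\rfloor$ in a prefix code of logarithmic length. This integer has second moment $O(1+sk/m)$, so the length has second moment $O(\log^2(n/m))$.

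They use the first way if $k\le n/m$, and the second otherwise. They test all buckets of depth $r_0$, and continue by testing both children of every bucket that passes.

**Disjoint inputs.** Here $G$ is a centered $\mathrm{Bin}(m,2^{-r})$ variable plus rounding errors, and $\mathbb EG^2\le2\mu$. Passing requires $G\le-k/4$ or $G\ge2^dk$. The first event has probability at most $2\exp(-\Omega(2^d))$, by the binomial lower tail and Hoeffding's inequality. The second has probability $O(8^{-d})$, by Chebyshev's inequality.

So a given bucket of depth $r_0+d$ is tested with probability $O(8^{-d})$. Write $\Lambda=\log\min(k,n/m)$. By Cauchy–Schwarz, the expected cost is at most
$$\sum_{d\ge0}2^{r_0+d}\cdot O(8^{-d/2})\cdot k(\Lambda+d)=O(m\Lambda/k).$$

**Intersecting inputs.** Consider the bucket of depth $r$ containing the common element. Now $G+k-1$ is $\mathrm{Bin}(m+k-1,2^{-r})-\mu$ plus rounding errors, and its second moment is at most $4\mu$. The bucket fails with probability at most $64\mu/k^2$. These probabilities sum to less than $1/3$, so with probability at least $2/3$ the process never ends.

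The players answer "intersecting" once the cost exceeds three times the bound for disjoint inputs. They answer "disjoint" if the process ends earlier. This completes the proof of Theorem 1.3. ∎

### 3.4 Frequency moments

*Proof of Corollary 1.4.* Let $k=\lceil KN^{1/p}\rceil$ for a large constant $K=K(p)$, and let $m=s=N$. Then $n=(k+1)N$, and for large $N$ Theorem 1.3 gives a lower bound of $\Omega((N/k)\log k)$.

Publicly choose a random map $h:[n]\to[N]$. Player 1 adds $1$ to $z_{h(x)}$ for every $x\in[n]$. Each player $i$ subtracts $1$ from $z_{h(x)}$ for every $x\in X_i$.

On disjoint inputs each coordinate is $\mathrm{Bin}(N,1/N)$, so $F_p=O_p(N)$ with probability $0.99$. On intersecting inputs one coordinate is $\mathrm{Bin}(N+k-1,1/N)-(k-1)$, so $F_p\ge(k/2)^p$ with probability $1-o(1)$. For large $K$, a factor-$2$ approximation separates the two cases. An $\ell$-pass algorithm with $S$ bits of memory gives a protocol of cost $O(\ell kS)$. Hence $S=\Omega(N\log k/(\ell k^2))$. ∎

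## 4 Arbitrary sizes and budgets

### 4.1 The protocols

We first prove part 2 of Theorem 1.2. One of the two terms of $\Psi$ is at least $1/2$.

Suppose $\sum c_i/s_i\ge1/2$. Each player writes down $\min(s_i,4c_i)$ distinct random elements of their set. A common element is missed with probability at most $e^{-2}$. Each player then sends one bit, saying whether their set meets another player's list.

Otherwise $m_\tau\le2\tau k_\tau^2$ for some $\tau$ with $k_\tau\ge1$. The referee is the player with the largest set among those with $c_i<\tau$, or any player if there are none. Let $A$ consist of the referee and all players with $c_i\ge\tau$. Then $a=|A|\ge\max(2,k_\tau)$.

Let $y=\mathbf 1-\sum_{i\in A}\mathbf 1_{X_i}$. On disjoint inputs $y\ge0$, while on intersecting inputs one coordinate equals $1-a\le-a/2$. In both cases $\|y\|_2^2\le m_\tau+a^2\le3\tau a^2$.

CountSketch [CCF04] is a linear sketch with $O(w\log n)$ counters, each a signed sum of coordinates. With probability $2/3$, it estimates all coordinates within $\|y\|_2/\sqrt w$. The members of $A$ other than the referee send sketches of their sets with $w=\lceil49\tau\rceil$, using $O(\tau\log^2n)$ bits each. The referee then knows every coordinate of $y$ with error below $a/4$, and announces the answer. ∎

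### 4.2 Reduction to independent coordinates

We turn to part 1. We may assume $\Psi\le1/(K\log n)$ for a large constant $K$. Then $c_i\le s_i$ and $s_i\ge K\log n$. Taking $\tau=1$ shows that $m\ge K\log n$ as well.

Let $n'=\lfloor n/2\rfloor$, and choose $j\in[n']$ uniformly. Give each other coordinate of $[n']$ an independent *label*. Label $i\in[k]$ has *mass* $s_i$, labels $\mathsf L$ and $\mathsf R$ have mass $m/2$ each, and the probability of a label is its mass divided by $n$. The label classes $U_i,H_{\mathsf L},H_{\mathsf R}$ form a planting scheme, in which a planted player takes $U_i\cup\{j\}$.

We adapt the given protocol to these inputs. The players announce their set sizes, and pad their sets to sizes $s_i$ using distinct elements of $[n]\setminus[n']$. This is possible if all $|U_i|<s_i$ and $|H_{\mathsf L}|+|H_{\mathsf R}|<m$, which holds with probability $0.99$ by the Chernoff bound. They then run the protocol.

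Next, replace each bit by $O(\log n)$ copies, each flipped with probability $1/3$, and decode by majority. This adds at most $0.01$ to the error. After fixing the public coins, we have a protocol with three properties:

- $\|P_{[k]}-P_\emptyset\|\ge1/2$.
- Each bit equals $1$ with probability in $[1/3,2/3]$, whatever the input and history.
- A player of *level* $\ell=\lfloor\log_2c_i\rfloor$ sends at most $\lambda2^\ell$ bits, where $\lambda=O(\log^2n)$.

Write $K_\ell=k_{2^\ell}$ and $M_\ell=m_{2^\ell}$. Then $M_\ell$ is nondecreasing in $\ell$, and
$$2^\ell K_\ell^2\le2\Psi M_\ell.\tag{1}$$

Split the players into a left and a right *team*. Process them in order of increasing budget, putting each in the team of smaller current mass. At every stage, the two masses differ by at most the largest size processed. Put $\mathsf L$ in the left team and $\mathsf R$ in the right team, both at level $-1$. Then, for every $\ell\ge0$,
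$$\text{each team has mass at least }M_\ell/2\text{ at levels below }\ell.\tag{2}$$

For $B\subset[k]$, call $B$ the left side and $[k]\setminus B$ the right side.

**Lemma 4.1.** *Let $A$ be a nonempty set of players of level $\ell$, all on one side. Suppose that this side contains every player of its own team with level below $\ell$. Then $|A|\,\mathrm{dr}_B(A)=\tilde O(\sqrt\Psi)$.*

*Proof of Theorem 1.2, part 1.* Let $C_1,C_2,\dots$ be the levels of the left team's players in increasing order, followed by those of the right team in decreasing order. Every drift in Lemma 2.2 satisfies the hypothesis of Lemma 4.1. There are $O(\log n)$ classes, and $\sum_{a\le k}1/a=O(\log n)$. So $1/32\le\tilde O(\sqrt\Psi)$. ∎

It remains to prove Lemma 4.1. By symmetry, assume $A\subset B$. Let $a=|A|$.

### 4.3 A grid from the players to the holes

**Layers.** Layer $0$ is $A$, and $\ell_0=\ell$. Given $\ell_r\ge0$, let $\ell_{r+1}<\ell_r$ be the lower level at which the left team has the most mass. Layer $r+1$ consists of that team's labels at this level. Let $w_{r+1}$ be their number and $S_{r+1}$ their total mass. The process ends with layer $D=O(\log n)$, which is $\{\mathsf L\}$. By (2),
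$$1/S_{r+1}=\tilde O(1/M_{\ell_r}).\tag{3}$$

**Cells.** Each layer has $a$ cells, one in each *column* $g\in[a]$. In layer $0$ the cells are the players of $A$, with their masses.

In layer $r\ge1$, discard the labels of mass below $S_r/(2w_r)$. Lay the others end to end as segments whose lengths are their masses. The total length is at least $S_r/2$. Cut out $a$ consecutive cells, each of mass
$$\mu_r=\min\big(S_r/(2a),\ a2^\ell/\Psi\big).$$
A cell defines a distribution on labels, proportional to the overlaps. A label *meets* a cell if their overlap is positive. Each label meets an interval of columns.

**Edges.** For $0\le r<D$, the edge $e=(r,g)$ joins the cells of column $g$ in layers $r$ and $r+1$. These edges form *row* $r$. The weight $\sigma_e$ is the smaller of the two cell masses. Put $V_r=\sum_g1/\sigma_{r,g}$.

**Claim 4.2.** *For each row $r$, there is a number $\beta_r$ with $\beta_rV_r=\tilde O(\Psi)$ that bounds both of the following:*

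- *the total communication of the players meeting the two cells of any edge in row $r$;*
- *the communication of any single player in a layer $r'\ge r$.*

*Proof.* A cell of layer $r\ge1$ meets at most $2+2w_r\mu_r/S_r\le2+w_r/a$ labels. Put $b_0=2^\ell$, $b_D=0$, and
$$b_r=2^{\ell_r}(2+2w_r\mu_r/S_r)\qquad(0<r<D).$$
Then $\beta_r=\lambda(b_r+b_{r+1})$ bounds both quantities.

We estimate $b_r$ in two ways. First, $a,w_r\le K_{\ell_r}$, so (1) gives $a^2b_r\le6\Psi M_{\ell_r}$ for $r<D$.

Second, $b_r\le4\cdot2^\ell$. This is clear for $r=0$ and when $w_r\le a$. Otherwise, the players of layer $r$ satisfy $w_r^2/S_r\le\sum1/s_i\le\Psi/2^{\ell_r}$. Hence $2^{\ell_r}w_r\mu_r/S_r\le\Psi\mu_r/w_r\le2^\ell$.

Since $M_{\ell_{r+1}}\le M_{\ell_r}$ when $r+1<D$, these estimates give
$$\beta_r=\tilde O\big(\min(\Psi M_{\ell_r}/a^2,\ 2^\ell)\big).$$

The reciprocal cell masses sum to at most $\Psi/2^\ell$ in layer $0$, and to at most $2a^2/S_r+\Psi/2^\ell$ in layer $r\ge1$. By (3),
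$$V_r\le\tilde O(a^2/M_{\ell_r})+2\Psi/2^\ell .$$
Multiplying the last two bounds proves the claim. ∎

**Types.** We generate each label in two stages. With probability $\sigma_e/n$, the coordinate receives *type* $e$. A fair coin then picks an endpoint of $e$, and the label is drawn from that cell. The coin and the label together form the coordinate's *value*. A cell has at most two edges, so this uses no more than its mass. The unused mass of each label becomes a separate type that determines the label.

All labels in the grid are on the left side. So $j$ and the types of the other coordinates determine $Z_B$.

For a cell $\alpha$, let $P_\alpha^B$ be the law of $(\Pi,Z_B)$ when $j$ is given to a label drawn from $\alpha$. In layer $0$ these laws are the $P^B_{\{i\}}$, for $i\in A$. In layer $D$ they equal $P^B_\emptyset$. Lemma 4.1 therefore follows by summing the next bound over the rows.

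**Lemma 4.3.** *Let $\alpha_{r,g}$ be the cell in layer $r$ and column $g$. For every row $r$,*
$$\Big\|\sum_g\big(P^B_{\alpha_{r,g}}-P^B_{\alpha_{r+1,g}}\big)\Big\|=\tilde O(\sqrt\Psi).$$

### 4.4 Bounding one row

The idea is that a player's bits say little about distant columns, since few players cross any one boundary between columns. For a node $v$ of the protocol tree, let $\pi_v$ be the bit sent there. Conditioning on $v$ means conditioning on reaching it.

**Claim 4.4.** *Let $\Xi,\Xi'$ be independent. Suppose that inner players' inputs are functions of $\Xi$, outer players' inputs are functions of $\Xi'$, and the remaining border players send at most $C$ bits in total. Then*
$$\sum_{v\text{ not inner}}\Pr[v]\,I(\Xi;\pi_v\mid v)\le C,$$
*where a node is classified by its speaker.*

*Proof.* Let $\gamma_v=I(\Xi;\Xi'\mid v)-I(\Xi;\Xi'\mid v,\pi_v)$. By the chain rule,
$$\gamma_v=I(\Xi;\pi_v\mid v)-I(\Xi;\pi_v\mid\Xi',v).$$
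The subtracted term is $0$ at outer nodes and at most $1$ at border nodes. At inner nodes, the symmetric identity gives $\gamma_v\ge0$. Finally, $\sum_v\Pr[v]\gamma_v=-I(\Xi;\Xi'\mid\Pi)\le0$. ∎

**Revealing coordinates.** Fix $r$. From now on, "edge" and "cell" refer only to rows and layers $r'\ge r$. Halve the columns recursively to obtain a tree of *dyadic* intervals. Let $\mathcal E$ contain two kinds of edge sets:

- Each singleton $\{e\}$. The players meeting its two cells are border players, and all others are outer. If $e$ is in row $r'$, the border players send at most $C_E=\beta_{r'}$ bits.
- For each dyadic $I$, the set $E_I$ of edges in the columns $I$. A player meeting cells only in $I$ is inner. A player meeting cells both in and outside $I$ is a border player. Players meeting no cell in $I$ are outer. Each layer has at most two border players, so together they send at most $C_E=2D\beta_r$ bits.

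Each edge belongs to at most $d=\lceil\log_2a\rceil+2$ members of $\mathcal E$. Draw independent uniform $\eta_E\in[0,1/d]$, for $E\in\mathcal E$. Independently reveal the value of each coordinate of type $e$ with probability $\sum_{E\ni e}\eta_E$. Reveal all values of the remaining types, including those in rows before $r$.

The *context* consists of $j$, $\eta$, and the types and revealed values of all coordinates other than $j$. Let $Q_\alpha$ be the law of the context and transcript when $j$ gets a label from the cell $\alpha$. Let $Q$ be their law when $j$ is a hole. Given the context, define
$$L_\alpha(v)=\frac{Q_\alpha[v]}{Q[v]},\qquad q_\alpha(v)=Q_\alpha[\pi_v=1\mid v].$$

A column is *live* at $v$ if all its cells have $L_\alpha\in[1/2,2]$ at $v$ and at every ancestor of $v$. For an edge $e$ with cells $\alpha,\alpha'$, let $\delta_e(v)=q_\alpha(v)-q_{\alpha'}(v)$ if its column is live, and $\delta_e(v)=0$ otherwise. Below, $\mathbb E$ is taken under $Q$, and a sum over $v$ inside $\mathbb E$ runs over the visited nodes.

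**Claim 4.5.** *For every $E\in\mathcal E$,*
$$\sum_{e\in E}\sigma_e\ \mathbb E\sum_{v\text{ not inner}}\delta_e(v)^2\le12\,d\,C_E .$$

*Proof.* Generate and reveal all $n'$ coordinates as above, with no special coordinate. Condition on the types, on all $\eta_{E'}$ with $E'\ne E$, and on what is revealed at coordinates whose type is not in $E$. This conditioning is independent of $\eta_E$.

Let $\Xi$ be the values with type in $E$, and let $\Xi'$ be the other values. They satisfy the hypothesis of Claim 4.4. Let $O$ be the revealed part of $\Xi$. Then
$$J(\eta_E):=\sum_{v\text{ not inner}}\Pr[v]\,I(O;\pi_v\mid v)\in[0,C_E].$$

If coordinate $x$ is revealed with probability $\theta_x$, then
$$I(O;\pi_v\mid v)=I(O_{-x};\pi_v\mid v)+\theta_x\,I(\Xi_x;\pi_v\mid v,O_{-x}).$$
Increasing $\eta_E$ increases each such $\theta_x$ at rate $1$. Therefore
$$J'(\eta_E)=\sum_{x\text{ of type in }E}\ \sum_{v\text{ not inner}}\Pr[v]\,I(\Xi_x;\pi_v\mid v,O_{-x}).\tag{4}$$
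The average of $J'$ over $\eta_E$ is at most $dC_E$.

Now average (4) over the conditioning as well. By symmetry among the coordinates, an edge $e\in E$ contributes $n'\sigma_e/n\ge\sigma_e/3$ times the expected inner sum for $x=j$, given that $j$ has type $e$. In that case the context and transcript have law $(Q_\alpha+Q_{\alpha'})/2$.

Fix a context and a node $v$, and write $L,L'$ for the two likelihood ratios there. The mixture has density $(L+L')/2$ with respect to $Q$. The coin at $j$ selects $\alpha$ with posterior probability $\rho=L/(L+L')$. By Pinsker's inequality, the next bit carries at least $2\rho(1-\rho)\delta_e(v)^2$ information about this coin. Multiplying by the density gives
$$\frac{LL'}{L+L'}\,\delta_e(v)^2\ge\frac14\,\delta_e(v)^2,$$
since $L,L'\ge1/2$ whenever $\delta_e(v)\neq0$. The claim follows. ∎

*Proof of Lemma 4.3.* The context determines $Z_B$. So it suffices to bound
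$$\mathbb E\Big|\sum_g(L_{\alpha_{r,g}}-L_{\alpha_{r+1,g}})\Big|,\tag{5}$$
where the ratios are evaluated at the leaf.

*Step 1: replace the ratios by sums.* Let $x_\alpha(v)$ be the relative change of $L_\alpha$ caused by the bit sent at $v$, if the column of $\alpha$ is live at $v$. Otherwise let $x_\alpha(v)=0$. These are martingale differences under $Q$.

All next-bit probabilities lie in $[1/3,2/3]$. Hence $x_\alpha(v)\in[-1/2,1]$, and $|x_\alpha(v)-x_{\alpha'}(v)|\le3|\delta_e(v)|$ along each edge. In layer $D$ we have $x_\alpha=0$. So every cell of column $g$ satisfies
$$\mathbb E\sum_vx_\alpha(v)^2\le h_g:=9D\sum_{e\text{ in column }g}\mathbb E\sum_v\delta_e(v)^2 .$$
Claim 4.5 for singletons and Claim 4.2 give $\sum_gh_g=\tilde O(\sum_{r'}\beta_{r'}V_{r'})=\tilde O(\Psi)$.

The product $\hat L_\alpha=\prod_v(1+x_\alpha(v))$ is the ratio $L_\alpha$, stopped when its column ceases to be live. It lies in $[1/4,4]$, and $\mathbb E(\hat L_\alpha-1)^2\le4h_g$. By Chebyshev's inequality and a union bound, the column is stopped with probability at most $16Dh_g$. Optional stopping then gives
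$$\mathbb E|L_\alpha-\hat L_\alpha|\le2\,\mathbb E[\hat L_\alpha\mathbf 1_{\text{stopped}}]=O(Dh_g).$$

On $[1/4,4]$ we have $|y-1-\ln y|=O((y-1)^2)$. Applying this to $\hat L_\alpha$ and to each of its factors, we get
$$\mathbb E\Big|L_\alpha-1-\sum_vx_\alpha(v)\Big|=O(Dh_g).$$
Martingale differences are orthogonal, so (5) is at most
$$\tilde O(\Psi)+3\Big(\mathbb E\sum_v\Big(\sum_g|\delta_{r,g}(v)|\Big)^2\Big)^{1/2}.\tag{6}$$

*Step 2: split the columns around the speaker.* For a node $v$, choose a column $g_0$ in which its speaker meets a cell, or any column if there is none. Partition the columns into $\{g_0\}$ and at most $d-1$ dyadic intervals. The speaker is not inner for any of these intervals. Put $V(I)=\sum_{g\in I}1/\sigma_{r,g}$. Two applications of Cauchy–Schwarz give
$$\Big(\sum_g|\delta_{r,g}(v)|\Big)^2\le d\sum_g\delta_{r,g}(v)^2+d\sum_{I:\ v\text{ not inner for }E_I}V(I)\sum_{g\in I}\sigma_{r,g}\,\delta_{r,g}(v)^2 .$$

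Sum over $v$ and take expectations. By Claim 4.5 for singletons, the first term contributes $\tilde O(\beta_rV_r)$. By Claim 4.5 for the sets $E_I$, the second contributes $\tilde O(\beta_r)\sum_IV(I)=\tilde O(\beta_rV_r)$. Both are $\tilde O(\Psi)$ by Claim 4.2. Since $\Psi\le1$, the bound (6) is $\tilde O(\sqrt\Psi)$. ∎

This proves Lemma 4.1, and with it Theorem 1.2.

## 5 Open problems

Theorem 1.2 leaves a polylogarithmic gap. Theorem 1.3 shows that $\Psi$ itself cannot describe the feasible budgets up to a constant factor. Which logarithmic corrections would give such a description?

Theorem 1.3 assumes $m\ge k^2$. With fewer holes, parity checks and counting the holes compete with the protocol of Section 3.3. We have not determined the total communication up to a constant factor throughout that range.
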